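\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}
\renewcommand{\theconstruction}{\Alph{construction}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\rup}{\overline{\rho}}
\newcommand{\rlo}{\underline{\rho}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

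\title{Short Proofs of Rate and Redundancy Bounds for Tandem-Duplication Codes in Nanopore Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary word of length $n$ is observed through the compositions of its windows of length $\ell$, and the list of compositions suffers tandem duplications of length $k$, with $q,k,\ell$ fixed. For codes correcting any number of duplications, Yu, Ye and Schwartz bounded the optimal asymptotic rate by the capacity of a run-length constraint, proved equality when $\ell\mid k$, and gave lower bounds otherwise. For a fixed number $t$ of duplications, they showed that the optimal redundancy is $t\log_q n+O(1)$ when $\ell\mid k$. We give short, self-contained proofs of these results. The proofs remove the assumption $\ell\mid k$ from the redundancy theorem and strengthen the lower bounds on the rate. We also show that for $k=1$ and $\ell\geq 2$ the rate for any number of duplications strictly exceeds $\log_q(q-1)$, the value stated in the arXiv version of their paper.
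\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, tandem duplication, read vectors, run-length constraints
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata} stored in DNA is retrieved by sequencing, so codes for DNA storage must be matched to the sequencer. A nanopore sequencer draws a strand through a small opening and measures a signal that depends on several adjacent bases at once. The strand sometimes slips backwards, and a stretch of measurements is then taken twice.

Information-theoretic models of this process were developed in~\cite{MDK}. In the combinatorial model of~\cite{BYWY}, each measurement is the composition of $\ell$ consecutive letters, and the list of measurements is called the read vector. Constrained codes against backtracking and skipping were proposed in~\cite{CIV}. More recently, \cite{XC,YG} studied deletions from the list of ordered windows, relating them to the shortening of periodic factors of the stored word.

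A backward slip of $k$ positions is a tandem duplication of length $k$ in the read vector. When $\ell=1$, the optimal rate for any number of duplications was found by Jain, Farnoud, Schwartz and Bruck~\cite{JFSB}. The optimal redundancy for a fixed number was found, up to an additive constant, in~\cite{KT,LJW}, extending work of Levenshtein~\cite{Lev}.

Longer windows were treated by Yu, Ye and Schwartz~\cite{YYS}, whose proofs are the only earlier ones known to us.\footnote{Statement numbers refer to the arXiv version of~\cite{YYS}. We have not examined the body of the journal version. Its abstract also states the matching redundancy bound only for $\ell\mid k$.} Their main theorem on rates says that the optimal asymptotic rate for any number of duplications is at most the capacity of the $q$-ary words avoiding $0^{k+\ell-1}$, with equality if $\ell\mid k$. They add lower bounds for the other parameters. Their main theorem on redundancy says that, for a fixed number $t$ of duplications, $t\log_q n+O(1)$ redundant symbols suffice, and are necessary if $\ell\mid k$.

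We give simpler proofs of these results, for all fixed $q\geq2$ and $k,\ell\geq1$. We keep the derivative of~\cite{JFSB} and the idea of~\cite{YYS} of comparing a code with the words that have no long periodic factor. Three things change.

First, the rate theorem (Theorem~\ref{th:main}) is reduced to two observations about a single block of $2k+\ell-1$ letters. One is that lengthening a periodic block by a period performs a duplication on the read vector. The other is a linear identity, and is the only step that uses $\ell\mid k$. These replace the case analysis of~\cite[Lemma~13]{YYS}, as well as the partition by depth and the commutation computation in~\cite[Theorem~16]{YYS}.

Second, the Lov\'asz local lemma is replaced by one recurrence inequality, which gives a stronger bound (Theorem~\ref{th:lower}).

Third, in the redundancy converse we lengthen the stored word, where~\cite{YYS} shortens its read vector. A shortened read vector need not be a read vector, which is why that proof assumes $\ell\mid k$. A lengthened word is always a word. The converse (Theorem~\ref{th:converse}) therefore needs no structure theorem, no equivalence between insertions and deletions, and no typicality lemma for runs. It holds for all $k$ and $\ell$, which settles the case left open in~\cite{YYS}.

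One assertion of~\cite{YYS} cannot be recovered. Its Theorem~12 gives the rate $\log_q(q-1)$ for $k=1$ and $\ell\geq2$, and Proposition~\ref{prop:k1} shows that the rate is strictly larger. The other results of~\cite{YYS} described above do not depend on that assertion.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:unbounded} and~\ref{sec:bounded} treat an arbitrary and a fixed number of duplications, respectively, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

The integers $q\geq2$ and $k,\ell\geq1$ are fixed throughout. Implied constants may depend on them, and on $t$ when it is finite. We write $[n]\eqdef\{1,\dots,n\}$. A \emph{factor} of a word $\bx=x_1\cdots x_n$ is a block $\bx[i,j]\eqdef x_i\cdots x_j$, where positions outside $[n]$ are omitted. The word is \emph{$k$-periodic} if $x_{i+k}=x_i$ whenever both are defined. A \emph{square} always means a word $\bv\bv$ with $|\bv|=k$.

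Let $e(a)\in\Z^q$ be the unit vector indexed by the letter $a\in\Z_q$. The \emph{composition} of a word $\bw$ over $\Z_q$ is $c(\bw)\eqdef\sum_i e(w_i)\in\Z^q$. The \emph{read vector} of $\bx\in\Z_q^n$ is
\[
\cR(\bx)\eqdef(R_1,\dots,R_{n+\ell-1}),\qquad R_i\eqdef c(\bx[i-\ell+1,i]).
\]
For $i\in[n]$, the entry $R_i$ depends only on $\bx[1,i]$, and
\begin{equation}
\label{eq:next}
\text{$\bx[1,i-1]$ and $R_i$ together determine $x_i$.}
\end{equation}
In particular, $\cR$ is injective on $\Z_q^n$.

A \emph{duplication} replaces a word $\bu\bv\bw$, where $|\bv|=k$, by $\bu\bv\bv\bw$. The \emph{descendants} of $\by$ are the words obtained from it by zero or more duplications. Let $B_t(\by)$ be the set of those obtained by at most $t$ duplications, where $t$ is a positive integer or $\infty$.

\begin{definition}
A code $\cC\subseteq\Z_q^n$ \emph{corrects $t$ duplications} if the sets $B_t(\cR(\bx))$, $\bx\in\cC$, are pairwise disjoint. Its \emph{redundancy} is $n-\log_q|\cC|$. We denote the largest size of such a code by $M_t(n)$, and put
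\[
\rlo\eqdef\liminf_{n\to\infty}\frac{\log_q M_\infty(n)}{n},\qquad
\rup\eqdef\limsup_{n\to\infty}\frac{\log_q M_\infty(n)}{n}.
\]
\end{definition}

All codes below have length $n\geq k+\ell$.

We need one standard count. For $d\geq0$, let $A_d(n)$ be the number of words in $\Z_q^n$ with no factor $0^{d+1}$. Splitting at the first nonzero letter gives $A_d(n)=(q-1)\sum_{j=1}^{d+1}A_d(n-j)$ for $n>d$. By induction,
\begin{equation}
\label{eq:rll}
A_d(n)=\Theta(\lambda_{d,q}^n),
\end{equation}
where $\lambda_{d,q}\geq1$ is the unique positive solution of $(q-1)\sum_{j=1}^{d+1}\lambda^{-j}=1$. Equivalently, $\lambda_{d,q}$ is the largest real root of $\lambda^{d+2}-q\lambda^{d+1}+q-1$.

\section{Correcting Any Number of Duplications}
\label{sec:unbounded}

We start with the description of duplications from~\cite{JFSB}, and include its proof. Let $\by$ be a word of length at least $k$ over an Abelian group. Write its \emph{derivative} as
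\[
(y_{k+1}-y_1,\;y_{k+2}-y_2,\;\dots,\;y_{|\by|}-y_{|\by|-k})
=0^{r_1}\alpha_1 0^{r_2}\cdots\alpha_{s-1}0^{r_s},
\]
where all $\alpha_j\neq0$ and $r_j\geq0$, so that $s\leq|\by|$. Put $\sigma_j(\by)\eqdef\lfloor r_j/k\rfloor$ for $j\in[s]$. Borrowing a term from~\cite{YYS}, we let the \emph{nucleus} of $\by$ consist of $\by[1,k]$, the list of the $\alpha_j$, and the list of the residues $r_j\bmod k$. The nucleus and the vector $\sigma(\by)$ together determine $\by$.

\begin{lemma}
\label{lem:nucleus}
A duplication preserves the nucleus and adds $1$ to one coordinate of $\sigma$, and every coordinate can be increased in this way. Consequently, two words of length at least $k$ have a common descendant if and only if their nuclei are equal, and two distinct such words containing no square have no common descendant.
\end{lemma}

\begin{IEEEproof}
In $\bu\bv\bv\bw$, each letter of the second $\bv$ equals the letter $k$ places earlier, and each letter of $\bw$ has the same $k$ predecessors as in $\bu\bv\bw$. So the duplication keeps the first $k$ letters and inserts $0^k$ after the first $|\bu|$ entries of the derivative. Every insertion point is possible, which proves the first sentence. Two words with the same nucleus thus reach a common descendant by raising their vectors $\sigma$ to the coordinatewise maximum, while words with different nuclei have none. Finally, a factor $0^k$ of the derivative comes from a square. A word containing no square therefore has $\sigma=0$ and is determined by its nucleus.
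\end{IEEEproof}

From here on we work with the stored word. Put
\[
L\eqdef 2k+\ell-1,
\]
so that a word of length $L$ has exactly $2k$ factors of length $\ell$, counted by position.

\begin{definition}
A word in $\Z_q^L$ is an \emph{echo} if the compositions of its $2k$ factors of length $\ell$, in order, form a square. A word is \emph{echo-free} if none of its factors is an echo. As in~\cite{YYS}, it is \emph{fine} if it has no $k$-periodic factor of length $L$. Let $E(n)$ and $F(n)$ be the numbers of echo-free and of fine words in $\Z_q^n$.
\end{definition}

The next lemma supplies the upper bounds on code size in both regimes.

\begin{lemma}
\label{lem:pump}
Let $\bw\in\Z_q^L$ be $k$-periodic, and let $\bw'$ be its prefix of length $k+\ell-1$. For all words $\ba,\bb$ over $\Z_q$, one duplication turns $\cR(\ba\bw'\bb)$ into $\cR(\ba\bw\bb)$.
\end{lemma}

\begin{IEEEproof}
By periodicity, $\bw'$ is also a suffix of $\bw$. Hence, if the $k$ windows inside $\bw'$ read $\bv$, then the $2k$ windows inside $\bw$ read $\bv\bv$. Earlier windows see only $\ba$ and the first $\ell-1$ letters of the block. Later windows see only its last $\ell-1$ letters and $\bb$. These letters are the same for $\bw$ and $\bw'$.
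\end{IEEEproof}

In the other direction, echo-free words provide a code.

\begin{lemma}
\label{lem:code}
For $n\geq k+\ell$ we have $M_\infty(n)\geq E(n)$.
\end{lemma}

\begin{IEEEproof}
Let $\bx\in\Z_q^n$. For $i<\ell$, the only entries of $\cR(\bx)$ that count exactly $i$ letters are $R_i$ and $R_{n+\ell-i}$, and they are $n+\ell-2i>k$ places apart. So every entry of a square in $\cR(\bx)$ counts $\ell$ letters, and the square comes from an echo in $\bx$. The read vectors of the echo-free words are therefore distinct and contain no square. By Lemma~\ref{lem:nucleus}, no two have a common descendant.
\end{IEEEproof}

Divisibility enters only through the following lemma.

\begin{lemma}
\label{lem:rigid}
If $\ell\mid k$, then every echo is $k$-periodic.
\end{lemma}

\begin{IEEEproof}
Let $\bw$ be an echo, and put $\delta_j\eqdef e(w_{j+k})-e(w_j)$ for $j\in[k+\ell-1]$. Being an echo means that any $\ell$ consecutive terms of this sequence sum to zero. Subtracting neighbouring sums shows that the sequence is $\ell$-periodic, and hence $k$-periodic. For $1\leq j\leq\ell-1$, the equality $\delta_{j+k}=\delta_j$ reads
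\[
e(w_j)+e(w_{j+2k})=2e(w_{j+k}).
\]
The right-hand side has only one nonzero coordinate, so $w_j=w_{j+k}$, that is, $\delta_j=0$. The first $\ell-1$ terms vanish and any $\ell$ consecutive terms sum to zero, so all terms vanish.
\end{IEEEproof}

We can now prove the rate theorem, \cite[Theorem~19]{YYS}.

\begin{theorem}
\label{th:main}
For all $q\geq2$ and $k,\ell\geq1$,
\[
\rup\leq\log_q\lambda_{k+\ell-2,q}.
\]
If $\ell\mid k$, then $\rlo=\rup=\log_q\lambda_{k+\ell-2,q}$.
\end{theorem}

\begin{IEEEproof}
Write $\lambda=\lambda_{k+\ell-2,q}$. A word over $\Z_q$ is freely specified by its first $k$ letters and its derivative modulo $q$, and it is fine exactly when this derivative avoids $0^{k+\ell-1}$. By~\eqref{eq:rll}, $F(n)=q^kA_{k+\ell-2}(n-k)=\Theta(\lambda^n)$ for $n\geq k$.

Given a codeword $\bx$, repeatedly shorten a $k$-periodic factor of length $L$ by one period, until a fine word $\bx^*$ remains. By Lemma~\ref{lem:pump}, $\cR(\bx)$ is a descendant of $\cR(\bx^*)$. If two codewords gave the same $\bx^*$, their read vectors would have the same nucleus, and so a common descendant, by Lemma~\ref{lem:nucleus}. Hence
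\[
M_\infty(n)\leq\sum_{j\leq n}F(j)=O(n\lambda^n).
\]
If $\ell\mid k$, then fine words are echo-free by Lemma~\ref{lem:rigid}, and Lemma~\ref{lem:code} gives $M_\infty(n)\geq F(n)=\Theta(\lambda^n)$.
\end{IEEEproof}

For the remaining parameters we bound $E(n)$ from below. The induction in the second part of the next proof is a known method for counting words with forbidden factors; see Rosenfeld~\cite{Ros}, and~\cite{Ram} for the related power-series method of Golod. The factor $m!$ arises as in~\cite[Lemma~18]{YYS}.

\begin{theorem}
\label{th:lower}
Let $q\geq2$, $k,\ell\geq1$, $m\eqdef\min(k,\ell)$ and $h\eqdef k+m-1$. Then:
\begin{enumerate}
\item $\rlo\geq\log_q\lambda_{k-1,q}$.
\item $\rlo\geq\log_q\beta$ for every $\beta>0$ such that $\beta^{h-1}(q-\beta)\geq m!$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
An echo ending at position $j$ of $\bx$ gives
\begin{equation}
\label{eq:echo}
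R_i=R_{i-k}\qquad\text{for } j-k+1\leq i\leq j.
\end{equation}
By~\eqref{eq:next}, once $\bx[1,i-1]$ is chosen, at most one letter $x_i$ gives $R_i=R_{i-k}$.

For the first part, encode $\by\in\Z_q^n$ from left to right by $x_i\eqdef y_i+g_i \bmod q$, where $g_i$ is that letter if $i>k$ and it exists, and $g_i=0$ otherwise. This map is injective, and an echo in $\bx$ forces a factor $0^k$ in $\by$. Thus $E(n)\geq A_{k-1}(n)$, and we apply Lemma~\ref{lem:code} and~\eqref{eq:rll}.

For the second part, let $n\geq L$. There are $qE(n-1)-E(n)$ words of length $n$ whose only echo ends at position $n$. Such a word satisfies~\eqref{eq:echo} with $j=n$, and its prefix of length $n-h$ is echo-free. Put $i=n-k+1$, so that this prefix is $\bx[1,i-m]$. Since $m\leq k$, the prefix determines $R_{i-k}=R_i$. Since $m\leq\ell$, it then determines the composition of $\bx[i-m+1,i]$, leaving at most $m!$ choices for these letters. All later letters are forced. Therefore
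\[
E(n)\geq qE(n-1)-m!\,E(n-h).
\]
We claim that $E(n)\geq\beta E(n-1)$ for all $n\geq1$. For $n<L$ this holds because $E(n)=q^n$ and $\beta<q$. For $n\geq L$, induction gives $E(n-h)\leq\beta^{1-h}E(n-1)$, so
\[
E(n)\geq(q-m!\,\beta^{1-h})E(n-1)\geq\beta E(n-1).
\]
Hence $E(n)\geq\beta^n$, and Lemma~\ref{lem:code} finishes the proof.
\end{IEEEproof}

\begin{remark}
\label{rem:compare}
Theorem~\ref{th:lower} contains both lower bounds of~\cite{YYS}. Requiring a nonzero letter at every $k$th position shows that $\lambda_{k-1,q}^k\geq(q-1)q^{k-1}$. The first part thus gives $\rlo\geq1-\frac1k\log_q\frac{q}{q-1}$, which is~\cite[Remark~22]{YYS}.

Next let $k,\ell\geq2$ and $D\eqdef4k+2\ell-4$. In both of its cases, \cite[Theorem~21]{YYS} assumes $q^h\geq4D\,m!$ and gives the lower bound $\log_q(q(1-\gamma))$, where $\gamma\in(0,1)$ is the smaller root of $\gamma(1-D\gamma)=m!/q^h$. Take $\beta=q(1-\gamma)$. As $h-1<D$, Bernoulli's inequality gives
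\[
\beta^{h-1}(q-\beta)=q^h\gamma(1-\gamma)^{h-1}>q^h\gamma(1-D\gamma)=m!.
\]
So the second part applies to this $\beta$, and also to a larger one. For example, if $q=4$, $k=2$ and $\ell=5$, then $\beta=3.866$ is admissible and gives $\rlo>0.975$. The corresponding bound in~\cite[Table~II]{YYS} is $0.896241$.
\end{remark}

For $k=1$, Theorem~\ref{th:lower} gives $\rlo\geq\log_q(q-1)$. According to~\cite[Theorem~12]{YYS}, this is an equality when $\ell\geq2$. The argument there identifies a difference $e(a)-e(b)$ with $a-b\in\Z_q$, which loses information once the zeros of the derivative are erased. In fact, equality never holds in that range. The following proposition is not used elsewhere.

\begin{proposition}
\label{prop:k1}
If $k=1$, $\ell\geq2$ and $q\geq2$, then
\[
\rlo\geq\frac{1}{\ell+1}\log_q\bigl((q-1)^{\ell+1}+1\bigr)>\log_q(q-1).
\]
\end{proposition}

\begin{IEEEproof}
Suppose the current window is full and its oldest letter is $a$. Appending a letter $a'$ changes the composition by $e(a')-e(a)$. Call this step a \emph{stall} if $a'=a$ and a \emph{move} otherwise. The difference produced by a move reveals both $a$ and $a'$. The \emph{trace} of a sequence of steps is its list of nonzero differences.

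From any window there are $(q-1)^{\ell+1}$ sequences of $\ell+1$ moves, and they have distinct traces of length $\ell+1$. We add one more sequence. Fix any one of the sequences of moves. The initial window followed by the first appended letter has different first and last letters, so two adjacent letters in it differ. Thus, after some number $j\leq\ell-1$ of these moves, the oldest letter $a$ of the window differs from the second oldest letter $b$. Make these $j$ moves, then a stall, then any move. This takes at most $\ell+1$ steps, and its trace has length $j+1\leq\ell$. The last entry of the trace removes $b$, whereas a sequence of moves with the same first $j$ differences removes $a$ next. So we have $K\eqdef(q-1)^{\ell+1}+1$ sequences, and no trace among them is a prefix of another.

Start from $0^\ell$, make $r=\lfloor(n-\ell)/(\ell+1)\rfloor$ successive choices among the $K$ sequences available at the current window, and pad to length $n$ with stalls. The nucleus of the read vector lists all nonzero differences. After the first $\ell-1$ of them come the $r$ traces, from which the choices can be recovered one at a time. Lemma~\ref{lem:nucleus} gives $M_\infty(n)\geq K^r$.
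\end{IEEEproof}

Table~\ref{tab:rates} collects the bounds of this section.

\begin{table}[ht]
\caption{Bounds on the optimal asymptotic rate for any number of duplications, $q\geq2$}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
\hline\hline
Assumptions & Bound & Location\\
\hline
$\ell\mid k$ & $\rlo=\rup=\log_q\lambda_{k+\ell-2,q}$ & Theorem~\ref{th:main}\\
$k,\ell\geq1$ & $\log_q\lambda_{k-1,q}\leq\rlo\leq\rup\leq\log_q\lambda_{k+\ell-2,q}$ & Theorems~\ref{th:main} and~\ref{th:lower}\\
$m=\min(k,\ell)$, $\beta>0$, $\beta^{k+m-2}(q-\beta)\geq m!$ & $\rlo\geq\log_q\beta$ & Theorem~\ref{th:lower}\\
$k=1$, $\ell\geq2$ & $\rlo>\log_q(q-1)$ & Proposition~\ref{prop:k1}\\
\hline\hline
\end{tabular}
\end{table}

\section{Correcting a Fixed Number of Duplications}
\label{sec:bounded}

Now let $t\geq1$ be a fixed integer. The codes of~\cite{Lev,KT,YYS} protect the vector $\sigma$ by a checksum taken from a Sidon set. We use the same idea, but write the checksum as a truncated polynomial, so that no existence theorem for Sidon sets is needed. Checksums of this kind are well known; compare~\cite{Der} and the power sums of~\cite{DA,YG}.

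\begin{construction}
\label{con:poly}
By Bertrand's postulate, there is a prime $p$ with $n+\ell\leq p\leq2(n+\ell)$. For a vector $\tau=(\tau_1,\dots,\tau_s)$ of nonnegative integers with $s<p$, put
\[
P_\tau(X)\eqdef\prod_{j=1}^{s}(1-jX)^{\tau_j}\in\F_p[X].
\]
Partition the words $\bx\in\Z_q^n$ by the residue of $P_{\sigma(\cR(\bx))}$ modulo $X^{t+1}$, and let $\cC$ be a largest class.
\end{construction}

\begin{theorem}
\label{th:achieve}
For all fixed $q\geq2$ and $k,\ell,t\geq1$, the code of Construction~\ref{con:poly} corrects $t$ duplications and has redundancy at most $t\log_q n+O(1)$.
\end{theorem}

\begin{IEEEproof}
Every $P_\tau$ has constant term $1$, so there are at most $p^t$ classes and $|\cC|\geq q^n/p^t$.

Suppose $B_t(\cR(\bx))$ meets $B_t(\cR(\bx'))$, where $\bx,\bx'\in\cC$, and write $\sigma=\sigma(\cR(\bx))$ and $\sigma'=\sigma(\cR(\bx'))$. By Lemma~\ref{lem:nucleus}, the two read vectors have the same nucleus, and $\sigma+\tau=\sigma'+\tau'$ for nonnegative integer vectors $\tau,\tau'$, each with sum at most $t$. Hence $P_\sigma P_\tau=P_{\sigma'}P_{\tau'}$. Modulo $X^{t+1}$, the polynomials $P_\sigma$ and $P_{\sigma'}$ are equal and invertible, so $P_\tau\equiv P_{\tau'}$. Both sides have degree at most $t$, so they are equal polynomials. Comparing the multiplicities of the roots $j^{-1}$ gives $\tau=\tau'$. Thus $\sigma=\sigma'$, so $\cR(\bx)=\cR(\bx')$ and $\bx=\bx'$.
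\end{IEEEproof}

The converse is a sphere-packing argument, as in~\cite{Lev,KT,LJW,YYS}. We pack only those descendants that arise from lengthening runs of zeros in the stored word. The case $\ell\mid k$ of the following theorem is~\cite[Theorem~25]{YYS}.

\begin{theorem}
\label{th:converse}
For all fixed $q\geq2$ and $k,\ell,t\geq1$, we have $M_t(n)=O(q^n/n^t)$. Hence the optimal redundancy for correcting $t$ duplications is $t\log_q n+O(1)$.
\end{theorem}

\begin{IEEEproof}
Cut each word of length $n$ into $b\eqdef\lfloor n/(k+\ell)\rfloor$ blocks of length $k+\ell$ and a remainder. Call a block \emph{marked} if it equals $0^{k+\ell-1}1$. In a uniformly random word, the number $Y$ of marked blocks is binomial with parameters $b$ and $\theta\eqdef q^{-k-\ell}$. Hoeffding's inequality~\cite{Hoe} states that $\Pr(Y\leq(\theta-\eta)b)\leq\exp(-2\eta^2b)$ for $\eta>0$. So all but at most $q^n\exp(-\theta^2b/2)$ words have at least $r\eqdef\lceil\theta b/2\rceil$ marked blocks.

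Let $\bx$ be a codeword with at least $r$ marked blocks. Choose $t$ of them and insert $0^k$ at the start of each. Different choices lengthen different sets of runs of zeros, so we obtain at least $\binom rt$ distinct words $\by\in\Z_q^{n+tk}$. By Lemma~\ref{lem:pump} with $\bw=0^L$, each satisfies $\cR(\by)\in B_t(\cR(\bx))$. No word $\by$ can therefore arise from two codewords. For $n$ large enough that $r\geq t$, it follows that
\[
M_t(n)\leq\frac{q^{n+tk}}{\binom rt}+q^n\exp(-\theta^2b/2).
\]
Since $b$ and $r$ are $\Theta(n)$, this is $O(q^n/n^t)$. The last assertion follows from Theorem~\ref{th:achieve}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

Both upper bounds on code size come from Lemma~\ref{lem:pump}: shortening periodic factors bounds the rate, and lengthening them bounds the redundancy. The condition $\ell\mid k$ is needed only in our proof that the rate bound is attained. For a fixed number $t$ of duplications, the optimal redundancy is $t\log_q n+O(1)$ for all fixed $q\geq2$ and $k,\ell\geq1$.

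We have not determined the rate for any number of duplications when $\ell\nmid k$. In view of Proposition~\ref{prop:k1}, this question includes the case $k=1$, $\ell\geq2$. We have also not determined the constant term of the optimal redundancy, or given an efficient encoder for Construction~\ref{con:poly}.

\end{document}
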